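# Minimax estimation for partially linear models with high dimensional endogenous covariates, heavy tailed errors and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate an $s$-sparse coefficient vector in a partially linear model with $p$ endogenous covariates and $q$ instruments of strength $\rho$, when an adversary may alter $m$ of the $n$ observations. The instruments are sub-Gaussian and independent of the errors and of the nonparametric covariate. The first stage is well conditioned on sparse vectors. The errors need no moments, and $\sigma$ denotes a quantile of the noise. We show that the minimax rate is

$$\frac{\sigma}{\rho}\Big(1+\sqrt{\frac{q}{n\rho^2}}\Big)\Big(\sqrt{\frac{s\log(3p/s)}{n}}+\frac mn\Big),$$

provided that it is a small multiple of $\sigma$ and the coefficient norm obeys a weak known bound. The upper and lower bounds match up to constants, with no logarithmic gap, in three situations: arbitrary outliers with $q=O(n)$; arbitrary outliers with any number of Gaussian instruments of known covariance; and response outliers with any $q$. For response outliers, a sufficiently sparse first stage removes the middle factor. Covariate selection is consistent under a minimum signal condition. The estimators use the parameters of the model class, except $m$, and are not computable in polynomial time.

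**Keywords** Partially linear model · Endogenous covariates · Many weak instruments · Adversarial contamination · Minimax rate

**Mathematics Subject Classification** 62G05 · 62G35 · 62C20

## 1 Introduction

Suppose that a response $Y_i$ depends on covariates $X_i\in\mathbb R^p$ and $U_i$ through

$$Y_i=X_i^T\beta+g(U_i)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where $g$ is unknown and $\beta$ has at most $s$ nonzero entries. The covariates $X_i$ may be endogenous. They are linked to instrumental variables $Z_i\in\mathbb R^q$ by

$$X_i=\Gamma Z_i+e_i. \tag{2}$$

Liu et al. (2021) proposed a two-stage penalized least absolute deviation method for this model. Their Theorem 3 states that

$$\|\widehat\beta-\beta\|=O_p\big(\sqrt{(p+\kappa_n)/n}\big)$$

and that the null coefficients are estimated as zero with probability tending to one. Here $\kappa_n$ is the number of spline knots, of order $n^{1/(2r+1)}$ for an $r$ times differentiable $g$. They assume strong instruments, $p^3/n\to0$ and $q^3/n\to0$. Robustness motivates their loss function, but their theory does not cover outliers.

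Larger dimensions are allowed in linear instrumental variable models. The two-stage Lasso bounds of Lin et al. (2015), Zhu (2018) and Gold et al. (2020) require light tailed errors and a sparse first stage, and they grow with the first-stage sparsity. Gautier and Rose (2011) and Belloni et al. (2022) use self-normalized moments, which weakens the tail conditions to finitely many moments. For fixed $p$, consistency with many weak instruments was studied by Chao and Swanson (2005) and, for unpaired data, by Schur et al. (2026). None of these results allows outliers.

Bounded influence instrumental variable estimators go back to Krasker and Welsch (1985). The closest finite sample result that we know is due to Rohatgi and Syrgkanis (2022). Their polynomial time estimator has error of order $\sqrt{m/n}$ with $m$ adversarial outliers, under moment conditions and with $n$ at least of order $(p+q)^5$. Without endogeneity, Gao (2020) obtained the minimax rate for contaminated sparse regression. An interaction between outliers and dimension, like the one below, is known in Gaussian mean testing, where it was determined up to polylogarithmic factors by Narayanan (2022) and Canonne et al. (2023).

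In this paper, we determine the minimax rate for $\beta$. Our standing assumptions, (C1)–(C5) below, are sub-Gaussian instruments that are independent of $U$ and of the errors, a first stage with sparse singular values of order $\rho$, a noise quantile $\sigma$, and a sufficient sample size. The rate is

$$\frac{\sigma}{\rho}\Big(1+\sqrt{\frac{q}{n\rho^2}}\Big)\Big(\sqrt{\frac{s\log(3p/s)}{n}}+\frac mn\Big). \tag{3}$$

We prove it for arbitrary outliers when $q=O(n)$, for arbitrary outliers and every $q$ when $Z$ is Gaussian with known covariance, and for response outliers and every $q$.

This improves Theorem 3 of Liu et al. (2021) in three respects. Firstly, the term $\kappa_n$ disappears, $p$ is replaced by $s\log(3p/s)$, and both dimensions may exceed $n$. Secondly, the instruments may be weak, $g$ need not be smooth, and neither error needs symmetry, a density or any moment. Lastly, outliers are allowed, and their cost is determined up to a constant. Our conditions on $Z$ differ from theirs, as explained in Sect. 2. We do not revisit the estimation of $g$.

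The main difficulty is to avoid a logarithmic loss. Trimming the outliers of a split-sample statistic naturally costs $(m/n)\sqrt{\log(n/m)}$. We instead construct statistics that a single observation can move by only $O(1/n)$, and we show that they retain the full signal.

Section 2 constructs these statistics. Section 3 gives the estimator, its error bound and the lower bound. Section 4 discusses the algorithm and allows $Z$ to depend on $U$. All proofs are in the Appendix.

## 2 Optimal instrumental variable construction

The clean observations are independent and identically distributed. An adversary, who sees them and may randomize, then alters at most $m$ of them.

Let $\mathbb S$ be the set of unit vectors in $\mathbb R^p$ with at most $2s$ nonzero entries. Fix $K\ge K_0$, where $K_0\ge2$ is a sufficiently large absolute constant. Constants $c,C$ depend only on $K$. So do the small constants $c_0,c_1,c_2,c_3$, which are chosen in this order. We consider four cases.

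- **Case I.** Only responses are altered, and $q$ is unrestricted.
- **Case II.** Whole observations are altered, and $q\le Kn$.
- **Case III.** Whole observations are altered, $q\ge K_0n$, and $Z$ is Gaussian with known covariance. Condition (C3a) below holds.
- **Case IV.** Only responses are altered. For every $u\in\mathbb S$, the vector $\Gamma^Tu$ has at most $k$ nonzero entries, where $k\log(3q/k)\le c_3n\rho^2$.

Put $R=\rho+\sqrt{q/n}$ in Cases I–III and $R=\rho$ in Case IV. For $\alpha\in(0,1/2)$, define

$$V=s\log(3p/s),\qquad \delta_n=\frac{R}{\rho^2}\Big(\sqrt{\frac{V+\log(1/\alpha)}{n}}+\frac mn\Big).$$

The regularity conditions are as follows.

**(C1)** $\mathrm{Cov}(Z)\succeq K^{-1}I$, and $d^T(Z-EZ)$ has sub-Gaussian norm at most $K\|d\|$ for all $d$.

**(C2)** $\beta$ has at most $s$ nonzero entries and $\|\beta\|\le B$. Moreover, $\rho\le\|\Gamma^Tu\|\le K\rho$ for all $u\in\mathbb S$, where $0<\rho\le1$.

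**(C3)** One of the following holds.

- (a) $Z$ is independent of $(U,\varepsilon,e)$.
- (b) $Z$ is independent of $(U,\varepsilon)$, $E(e|Z)=0$, and $E(e^Tu)^4\le(K\rho)^4$ for all $u\in\mathbb S$.

**(C4)** $P(|g(U)+\varepsilon|>\sigma)\le c_0^4$, where $0<\sigma\le B$. Also, $P(|e^Tu|>1)\le c_0^4$ for all $u\in\mathbb S$.

**(C5)** $\delta_n+R\rho^{-2}\sqrt{n^{-1}\log\log(3B/\sigma)}\le c_3$.

Condition (C4) concerns only quantiles, and its second part fixes the unit of $X$. Thus Cauchy errors are allowed under (C3a). Apart from the double logarithm, (C5) says that the target error is a small multiple of $\sigma$.

Liu et al. (2021) bound the entries of $Z$ and $X$ and assume $E(e|Z,U)=0$. Our conditions (C1) and (C3) neither imply these assumptions nor follow from them. Condition (C1) holds for well conditioned Gaussian instruments and for independent bounded instruments with variances bounded below. The simulation design of Liu et al. satisfies (C3a). They also list independence of $\varepsilon$ and $e$. We allow any dependence between the two errors, since that dependence is the source of endogeneity.

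We symmetrize by differencing, as in Honoré and Powell (1994), and split the sample, as in Angrist and Krueger (1995). Let $N=\lfloor n/4\rfloor$. For $i\le2N$, let $(y_i,x_i,z_i)$ be the difference of observations $2i-1$ and $2i$. The clean differences satisfy

$$y=x^T\beta+\xi,\qquad x=\Gamma z+\eta,$$

where $\xi$ and $\eta$ are the differences of $g(U)+\varepsilon$ and of $e$. Split the indices into halves $I_1$ and $I_2$ of size $N$.

Let $\phi=\tanh$ and $\lambda=c_1/R$. Given a direction $u\in\mathbb S$, a candidate $b$ and a scale $t>0$, define the scores

$$S_i=\phi(c_0x_i^Tu)\quad(i\in I_1),\qquad S_i=\phi\{t(y_i-x_i^Tb)\}\quad(i\in I_2),$$

and put

$$A_l(w)=\frac1N\sum_{i\in I_l}S_i\,\phi(z_i^Tw),\quad l=1,2,\qquad w_O=\frac1N\sum_{i\in I_1\setminus O}S_iz_i .$$

We now define a statistic $F=F(u,b,t)$. It measures the association between the residuals and an instrument for $x^Tu$.

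In Case I, we aggregate all instruments and take $F=A_2(\lambda w_\emptyset)$.

In Case II, the first half may also contain outliers. We take the saddle value

$$F_0=\sup_{d\in\mathbb R^q}\inf_{d'\in\mathbb R^q}M(d+d',d-d'),\qquad M(w,w')=A_1(w')+A_2(w)-\frac{w^Tw'}{\lambda}. \tag{4}$$

If $\phi(z_i^Tw)$ were replaced by $z_i^Tw$, then (4) would equal $\lambda$ times the inner product of the two sample moment vectors. With $\phi$, every observation enters through one bounded term.

In Case III, we first whiten $z$. We also replace each $S_i$ by an independently randomized sign with conditional mean $S_i$. Then we take

$$F_0=\min_{O\subset I_1}\max_{O'\subset I_1}\Big\{A_2(\lambda w_{O\cup O'})+\frac{80(|O|-|O'|)}{N}\Big\}. \tag{5}$$

Such penalized deletion is in the spirit of the Lipschitz extensions used in differential privacy (Kasiviswanathan et al. 2013).

In Cases II and III, let $F_0^{a,a'}$ denote $F_0$ computed after multiplying the scores of the two halves by signs $a$ and $a'$. We set $F=\frac14\sum_{a,a'=\pm1}aa'F_0^{a,a'}$, which is odd in the scores of each half.

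In Case IV, we select instruments. Let $\widehat w$ maximize $A_1$, to within $1/n$, over vectors with at most $k$ nonzero entries, and take $F=A_2(\widehat w)$.

Write $v=t(\beta-b)$. We call $(u,b,t)$ *admissible* if $b$ has at most $s$ nonzero entries, $t\le c_0/\sigma$ and $\|v\|\le c_0$. We call it *aligned* if, in addition, $v\ne0$ and $\|u-v/\|v\|\|\le c_0$. The following theorem shows that $F$ measures the error of $b$.

**Theorem 1** *Suppose that (C1)–(C5) hold, in one of Cases I–IV. Fix an admissible triple and $\nu\ge1$. With probability at least $1-C\exp(-\nu)$, whatever the adversary does,*

$$F\le C\frac{\rho^2\|v\|}{R}+C\Big(\sqrt{\frac\nu n}+\frac mn\Big),$$

*and, if the triple is aligned,*

$$F\ge c\frac{\rho^2\|v\|}{R}-C\Big(\sqrt{\frac\nu n}+\frac mn\Big).$$

## 3 Regularized estimation for model parameters

We minimize the largest association over sparse candidates, using local nets in the manner of Le Cam (1973) and Birgé (1983).

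Let $\mathcal N$ be a $c_0$-net of $\mathbb S$ with $\log|\mathcal N|\le CV$. For $\ell\ge0$, put

$$r_\ell=2^{-\ell}B,\qquad t_\ell=c_0/\max(\sigma,3r_\ell).$$

In each $s$-dimensional coordinate subspace, choose a maximal $c_2r_\ell$-separated set. Let $\mathcal G_\ell$ be the union of these sets. Starting from $b^0=0$, define

$$b^{\ell+1}\in\mathop{\rm argmin}_{b\in\mathcal G_\ell,\ \|b-b^\ell\|\le2r_\ell}\ \max_{u\in\mathcal N}F(u,b,t_\ell). \tag{6}$$

The estimator $\widehat\beta$ is $b^\ell$ at the first $\ell$ with $r_\ell\le\sigma/\sqrt n$. Let $\mathscr B_1$ be the support of $\beta$, and let $s_0=|\mathscr B_1|$.

**Theorem 2** *Suppose that (C1)–(C5) hold, in one of Cases I–IV. There is a constant $C_*$, depending only on $K$, such that the following hold.*

*(i) With probability at least $1-\alpha$, $\|\widehat\beta-\beta\|\le C_*\sigma\delta_n$.*

*(ii) Let $\tau_n\ge C_*\sigma\delta_n$ and $\widehat{\mathscr B}=\{j:|\widehat\beta_j|>\tau_n\}$. With probability at least $1-\alpha$, $\widehat{\mathscr B}\subset\mathscr B_1$.*

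*(iii) Suppose also that $|\beta_j|>2\tau_n$ for all $j\in\mathscr B_1$. Let $\widetilde\beta$ be obtained by applying (6) to the covariates in $\widehat{\mathscr B}$, with $p=s=|\widehat{\mathscr B}|$, and setting the other coefficients to zero. With probability at least $1-2\alpha$, $\widehat{\mathscr B}=\mathscr B_1$ and*

$$\|\widetilde\beta-\beta\|\le C\sigma\frac{R}{\rho^2}\Big(\sqrt{\frac{s_0+\log(1/\alpha)}{n}}+\frac mn\Big).$$

**Remark 1** To compare with Liu et al. (2021), fix $\rho$ and $\sigma$, and take $m=0$, $s=p\le q=o(n)$ and $\log\log(3B/\sigma)=o(n)$. Suppose that the nonzero coefficients dominate $\sqrt{p/n}$, as their penalty conditions require for SCAD and MCP. Theorem 2 then gives consistent selection and the rate $\sqrt{s_0/n}$, in place of $\sqrt{(p+\kappa_n)/n}$. In Case IV, $q$ may be exponentially large, and the rate is free of both $q$ and $k$.

The next theorem shows that the bound in part (i) cannot be improved, even for Gaussian data with outliers only in the response.

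**Theorem 3** *Consider either of the following settings.*

*(i) $\varrho=1/\rho$, and $\Gamma$ is any prescribed matrix satisfying (C2).*

*(ii) $\varrho=\sqrt{q/n}/\rho^2$, $\Gamma$ ranges over the matrices satisfying (C2), and $q\ge C_0V$ for an absolute constant $C_0$.*

*For every estimator $\check\beta$, there are a Gaussian model with $Z\sim N(0,I_q)$ and $g=0$ that satisfies (C1), (C2), (C3a) and (C4), and an adversary altering at most $m$ responses, such that*

$$P\Big(\|\check\beta-\beta\|\ge c\sigma\min\big\{1,\ \varrho\big(\sqrt{V/n}+m/n\big)\big\}\Big)\ge\frac14 .$$

**Remark 2** Fix $\alpha$, and assume (C5) and that some $\Gamma$ is permitted. In Case IV, and whenever $q\le n\rho^2$, part (i) matches Theorem 2. In Cases I–III with $q>n\rho^2$, condition (C5) forces $q\ge C_0V$, so part (ii) matches Theorem 2. Hence $\sigma\delta_n$ is the minimax rate in all four cases, and it has the order of (3) in Cases I–III.

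For example, let $\rho$, $\sigma$ and $B$ be fixed and $q\ge n$, in Cases I–III. Uniformly consistent estimation is then possible exactly when $qV=o(n^2)$ and $m=o(n^{3/2}/\sqrt q)$.

One situation remains open. We have no matching upper bound when whole observations are altered, $q/n\to\infty$, and $Z$ is not Gaussian with known covariance.

## 4 Iterative algorithms

The procedure has two stages.

**Stage 1.** Pair the observations, take differences and split them into two halves.

**Stage 2.** Run the recursion (6). For covariate selection, threshold the result and refit.

The recursion uses $K$, $s$, $\rho$, $\sigma$ and $B$, and also $k$ in Case IV. It does not use $m$ or $\alpha$. It takes $O(\log(nB/\sigma))$ steps, but each step is an exhaustive search. We make no claim of computational efficiency and report no numerical study.

A change in Stage 1 removes the independence of $Z$ and $U$. Given $r\in(1/2,1]$, cut $[0,1]$ into $\lceil n^{1/(2r)}\rceil$ equal cells, and take $N=\lfloor n/8\rfloor$. Pair each of the first $2N$ observations with the first unused remaining observation whose $U$ lies in the same cell.

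**Corollary 1** *Consider Case I, II or IV, and suppose that the $U_i$ are not altered. Assume (C1), (C2), (C5), and (C4) with $\varepsilon$ in place of $g(U)+\varepsilon$. In place of (C3), assume that:*

- *$(\varepsilon,e)$ is independent of $(Z,U)$;*
- *$E\,\mathrm{Cov}(Z|U)\succeq K^{-1}I$;*
- *$U$ takes values in $[0,1]$ and has density at least $1/K$;*
- *$|g(a)-g(a')|\le K\sigma|a-a'|^r$ for all $a,a'\in[0,1]$.*

*Then, with this pairing, $\|\widehat\beta-\beta\|\le C\sigma\delta_n$ with probability at least $1-\alpha-2n\exp(-cn^{1-1/(2r)})$.*

## Appendix. Proof of theorems

We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for $L_2$ and $L_4$ norms, and $\|\cdot\|$ for Euclidean and operator norms. Let $\Sigma=Ezz^T$. Let $\mathbf Z_l$ be the matrix with rows $z_i^T$, $i\in I_l$, and let $P_N$ denote the average over one half. Recall that $\phi'=1-\phi^2$, that all derivatives of $\phi$ are bounded, and that $\phi(a)^2\le\min(1,|a|,a^2)$.

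We use the inequalities of Hoeffding, Bernstein, McDiarmid and Talagrand, and standard bounds for sub-Gaussian matrices (Boucheron et al. 2013; Vershynin 2018). We also use the following maximal inequality. Let $f$ be a fixed Lipschitz function on $[-1,1]$, and let $w$ range over a $k$-dimensional subspace. Then

$$E\sup_w\big|(P_N-P)\,\zeta f\{\phi(z^Tw)\}\big|\le C\|\zeta\|_2\sqrt{k/N}. \tag{7}$$

This holds because the functions $\phi(z^Tw)$ form a VC-subgraph class of index at most $k+2$ (van der Vaart and Wellner 1996, Sect. 2.6 and Theorem 2.14.1).

**Lemma 1** *Let $0\le t\le c_0/\sigma$, and let $v$ have at most $2s$ nonzero entries and $\|v\|\le c_0$. Then $S=\phi(t\xi+x^Tv)$ can be written as $S^0+\Delta$, where $S^0\in[-1,1]$ is symmetric and independent of $z$. Moreover,*

$$\|\Delta\|_4\le C\rho\|v\|,\qquad \|E(S|z)-z^T\Gamma^Tv\|_2\le Cc_0\rho\|v\|,\qquad ES^2\le Cc_0,$$

*where $C$ does not depend on $c_0$.*

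**Proof** Put $\tilde x=\Gamma z$ under (C3a) and $\tilde x=x$ under (C3b). In both cases, $E(\tilde x|z)=\Gamma z$ and $\|\tilde x^Tv\|_4\le C\rho\|v\|$. Let

$$L_\tau=t\xi+(x-\tilde x)^Tv+\tau\tilde x^Tv,\qquad 0\le\tau\le1.$$

The variable $L_0$ is symmetric and independent of $z$. Take $S^0=\phi(L_0)$, so that

$$\Delta=\tilde x^Tv\int_0^1\{1-\phi(L_\tau)^2\}\,d\tau .$$

We have $|L_\tau|\le t|\xi|+|\eta^Tv|+|z^T\Gamma^Tv|$. By (C4), the first two terms sum to at most $4c_0$ outside an event of probability $4c_0^4$. Hence $\|\phi(L_\tau)^2\|_4\le Cc_0$. The three bounds now follow from Hölder's inequality and $E(S^0|z)=0$. □

For an admissible triple, Lemma 1 applies to the first half with $t=0$ and $v_1=c_0u$, and to the second half with $v_2=v$. For half $l$, let $h_l(z)=E(S|z)$ and $\mu_l=E(Sz)$. Then

$$\|h_l\|_2+\|\mu_l\|\le C\rho\|v_l\|,\qquad \|\mu_l-\Sigma\Gamma^Tv_l\|\le Cc_0\rho\|v_l\|. \tag{8}$$

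For an aligned triple, $u-v/\|v\|$ has at most $4s$ nonzero entries, so $\|\Gamma^T(u-v/\|v\|)\|\le2Kc_0\rho$. Choosing $c_0$ small, we obtain

$$\mu_1^T\mu_2\ge c\rho^2\|v\|,\qquad v_1^T\Gamma\Sigma\Gamma^Tv_2\ge c\rho^2\|v\|\qquad\text{for aligned triples}. \tag{9}$$

**Proof of Theorem 1** Since $|F|\le2$ and $\rho^2\|v\|/R\le1$, we may assume $\nu\le n$. By (C5), $n\rho^2$ exceeds any prescribed constant.

We first dispose of the outliers. In Cases I and IV, responses enter only the second half, and each changes $F$ by at most $2/N$. In Case II, any one difference changes $M$ uniformly by at most $2/N$, and therefore changes $F$ by at most $2/N$. The same holds in Case III for the second half.

Now take $i\in I_1$ in Case III. Let $F^{(i)}$ be the value of (5) with difference $i$ removed from the outset. The minimizing player can add $i$ to an optimal set of the reduced game, which gives $F_0\le F^{(i)}+80/N$. Against any $O$, the maximizing player can add $i$ to the best reply to $O\setminus\{i\}$ in the reduced game, which gives $F_0\ge F^{(i)}-80/N$. So changing difference $i$ changes $F$ by at most $160/N$.

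In every case, the adversary therefore changes $F$ by at most $Cm/n$, and it suffices to treat the clean sample. In Cases II and III, McDiarmid's inequality also gives $|F-EF|\le C\sqrt{\nu/n}$ with the required probability. In those two cases it remains only to evaluate $EF$.

*Case I.* Let $f(w)=E\{\phi(\lambda w^Tz)h_2(z)\}$. Conditionally on the first half, Hoeffding's inequality gives $|F-f(w_\emptyset)|\le C\sqrt{\nu/n}$. By (8), $\|\nabla f\|\le C\lambda\rho\le C$ and $\|\nabla^2f\|\le C\lambda^2$ everywhere.

Consider the Doob martingale of $f(w_\emptyset)$. Its $i$th increment is the conditionally centered version of $\Psi_i(S_iz_i/N)-\Psi_i(0)$. Here $\Psi_i$ is an average of translates of $f$ and depends only on the earlier differences. By Taylor's formula,

$$|\Psi_i(S_iz_i/N)-\Psi_i(0)|\le\frac{|\nabla\Psi_i(0)^Tz_i|}{N}+\frac{C\lambda^2\|z_i\|^2}{N^2}.$$

Since $\lambda^2q\le n$, the increment has conditional sub-exponential norm at most $C/n$. Bernstein's inequality for martingales gives $|f(w_\emptyset)-Ef(w_\emptyset)|\le C\sqrt{\nu/n}$ with the required probability.

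To find the mean, fix $z$, and put $a=\lambda\mu_1^Tz$ and $G=\lambda(w_\emptyset-\mu_1)^Tz$. The variable $G$ is a sum of $N$ independent centered terms, each with $L_3$ norm at most $C\lambda\|z\|/N$. Following Lindeberg, replace these terms by their negatives one at a time. The first two moments are unchanged and $\phi$ is odd, so

$$2|E\phi(G)|=|E\phi(G)-E\phi(-G)|\le C\lambda^3\|z\|^3/n^2 .$$

In addition, $|\phi(a+G)-\phi(G)-a|\le2|a|(a^2+G^2)$ and $EG^2\le C\lambda^2\|z\|^2/n$. Multiply by $h_2(z)$, integrate over $z$, and use $\lambda^2(\rho^2+q/n)\le c_1^2$. This yields

$$Ef(w_\emptyset)=\lambda\big\{\mu_1^T\mu_2+O(c_1^2\rho^2\|v\|)\big\}+O(n^{-1/2}).$$

For small $c_1$, both assertions follow from (8) and (9).

*Case II.* Write $S_i=S_i^0+\Delta_i$ as in Lemma 1. Let $\mathcal E$ be the event that, for $l=1,2$ and for both score vectors $S$ and $S^0$,

$$\|\mathbf Z_l\|\le C\sqrt n,\qquad\|\nabla A_l(0)\|\le CR,\qquad\sup_w\|\nabla^2A_l(w)\|\le CR. \tag{10}$$

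We claim that $P(\mathcal E^c)\le C\exp(-nR^2)$, with constants not depending on $c_1$. Note that $q\le nR^2\le Cn$. The first two bounds in (10) follow from sub-Gaussian concentration and (8).

For the third, fix a unit vector $d$ and let $\zeta=S(d^Tz)^2$. Then $d^T\nabla^2A_l(w)d=P_N\zeta\phi''(z^Tw)$, and its mean is at most $C\rho$ in absolute value by (8). Put $\nu_0=4nR^2$ and split $\zeta$ at the level $1/R$.

For the part with $|\zeta|\le1/R$, inequality (7) and Talagrand's inequality bound the centered supremum over $w$ by

$$C\Big(\sqrt{\frac qn}+\sqrt{\frac{\nu_0}{n}}+\frac{\nu_0}{nR}\Big)\le CR.$$

The other part $\zeta'$ is sub-exponential, and $E|\zeta'|\le RE\zeta^2$. Bernstein's inequality therefore gives $(P_N+P)|\zeta'|\le CR$. Each of these two bounds fails with probability at most $2\exp(-\nu_0)$. A union bound over a $1/4$-net of the sphere with at most $9^q$ points proves the claim for $S$. The proof for $S^0$ is the same, with mean zero.

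Now use the scores $S^0+\tau_l\Delta$ in half $l$, where $\tau_l\in[0,1]$, and write $F(\tau_1,\tau_2)$ for the resulting statistic. Because $F$ is odd in each half and $S^0$ is symmetric and independent of $z$, we have $EF(\tau_1,\tau_2)=0$ whenever $\tau_1\tau_2=0$. Therefore

$$EF=ED,\qquad D=F(1,1)-F(1,0)-F(0,1)+F(0,0).$$

On $\mathcal E$, the bounds (10) hold for all the interpolated scores. For small $c_1$, the function $M(d+d',d-d')$ is then strongly concave in $d$ and strongly convex in $d'$. Hence $F_0$ is the value of $M$ at its unique critical point, which solves

$$w=\lambda\nabla A_1(w'),\qquad w'=\lambda\nabla A_2(w). \tag{11}$$

The critical value is odd in the scores of each half, so $F=F_0$ on $\mathcal E$. From (10) and (11), $\|w\|+\|w'\|\le Cc_1$. The critical point is smooth in $(\tau_1,\tau_2)$ by the implicit function theorem.

For half $l$, put $m_l(w)=P_N\Delta\,\phi'(z^Tw)z$ and $D_l=(P_N\Delta^4)^{1/4}$. Since $(w,w')$ is critical, $\partial F/\partial\tau_2=P_N\Delta\,\phi(z^Tw)$, with the average taken over $I_2$. Differentiating (11) in $\tau_1$, we find

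$$\frac{\partial^2F}{\partial\tau_1\partial\tau_2}=\lambda\,m_2(w)^T\big\{I-\lambda^2\nabla^2A_1(w')\nabla^2A_2(w)\big\}^{-1}m_1(w').$$

The first bound in (10) gives $\|m_l(w)\|\le CD_l$. With Hölder's inequality, it also gives

$$\|m_l(w)-m_l(0)\|\le CD_l\{P_N\phi(z^Tw)^8\}^{1/4}\le CD_l\|w\|^{1/2}.$$

Integrating over the unit square, we obtain on $\mathcal E$

$$D=\lambda\big\{m_1(0)^Tm_2(0)+O(\sqrt{c_1}D_1D_2)\big\}.$$

The halves are independent, $Em_l(0)=\mu_l$, and $\|D_l\|_4\le C\rho\|v_l\|$ by Lemma 1.

It remains to control $\mathcal E^c$. We always have $|D|\le2D_2$ and $\|m_l(0)\|\le\|\mathbf Z_l\|D_l/\sqrt N$. Thus $D$ and $\lambda m_1(0)^Tm_2(0)$ both have $L_2$ norm at most $C\rho$. By the Cauchy–Schwarz inequality, their integrals over $\mathcal E^c$ are at most $C\rho\exp(-n\rho^2/2)\le Cn^{-1/2}$. Consequently,

$$EF=\lambda\big\{\mu_1^T\mu_2+O(\sqrt{c_1}\rho^2\|v\|)\big\}+O(n^{-1/2}).$$

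Again (8) and (9) give the result for small $c_1$.

*Case III.* After whitening, $z\sim N(0,I_q)$. Put $\theta_l=\Sigma^{1/2}\Gamma^Tv_l$. If $v=0$, then $EF=0$ by oddness, so assume $v\neq0$. By (C3a), the randomized signs satisfy

$$P(S_i=\pm1|z_i)=\tfrac12\{1\pm H_l(z_i^T\theta_l)\},\qquad i\in I_l,$$

where $H_l(a)=E\phi(L_0+a)$ and $L_0$ is the symmetric variable of Lemma 1 for half $l$. The function $H_l$ is smooth and odd, and $0\le H_l'\le1-H_l^2$ by Jensen's inequality. Define

$$\omega_i=\frac{H_l'(z_i^T\theta_l)}{1+S_iH_l(z_i^T\theta_l)}\in[0,2].$$

The last bound of Lemma 1 gives $E\omega_i=EH_l'(z^T\theta_l)\ge0.9$.

Keep $H_1$, $H_2$, $\|\theta_1\|$ and $\|\theta_2\|$ fixed, and vary the directions of $\theta_1$ and $\theta_2$. The statistic depends on the instruments only through their inner products. Hence $EF=Q(\kappa)$, where $\kappa$ is the cosine of the angle between $\theta_1$ and $\theta_2$. The likelihood is proportional to $\prod_i\{1+S_iH_l(z_i^T\theta_l)\}$ and $F$ is bounded, so $Q$ is continuous on $[-1,1]$ and smooth in the interior. Replacing $\theta_2$ by $-\theta_2$ reverses the signs of the second half in law. Thus $Q$ is odd, and $Q(0)=0$.

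For $|\kappa|<1$, let $\Pi$ project onto the orthogonal complement of $\theta_1$ and $\theta_2$, and let $d$ be a unit vector in its range. Rotating $\theta_1$ and $\theta_2$ towards $d$ by angles $a_1$ and $a_2$ changes the cosine to $\kappa\cos a_1\cos a_2+\sin a_1\sin a_2$. Differentiating in both angles at zero gives

$$Q'(\kappa)=\|\theta_1\|\|\theta_2\|\,E\{F\cdot d^TT_1\cdot d^TT_2\},\qquad T_l=\sum_{i\in I_l}\omega_iS_iz_i .$$

Given the signs and the projections of all $z_i$ on the span of $\theta_1,\theta_2$, the $\omega_i$ are fixed and the vectors $\Pi z_i$ are independent standard Gaussian. Average over an orthonormal basis of vectors $d$, and integrate by parts in the second half:

$$Q'(\kappa)=\frac{\|\theta_1\|\|\theta_2\|}{q-2}\sum_{j\in I_2}E\big\{\omega_jS_j(\nabla_{z_j}F)^T\Pi T_1\big\}. \tag{12}$$

Since $|A_2|\le1$, comparison with the empty set shows that an optimal $O$ and a best reply $O'$ in (5) each have at most $N/40$ elements. So $F_0$ is a Lipschitz selection from finitely many smooth functions of the second-half instruments, each deleting at most $N/20$ indices. Almost everywhere, its gradient equals the gradient of one of these functions. It follows from (12) that $Q'(\kappa)=\lambda\|\theta_1\|\|\theta_2\|E\Xi$, where $\Xi$ is an average of four terms of the form

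$$\Big\{\frac1N\sum_{j\in I_2}\omega_j\phi'(\lambda w_O^Tz_j)\Big\}\cdot\frac{w_O^T\Pi T_1}{q-2},\qquad |O|\le N/20. \tag{13}$$

Let $W=\mathbf Z_1\Pi\mathbf Z_1^T/(q-2)$. As $q\ge K_0n$, the following hold with probability at least $1-C\exp(-cn)$:

$$\|W-I\|\le0.1,\qquad\|\mathbf Z_2\mathbf Z_1^T\|\le C\sqrt{nq},\qquad\frac1N\sum_{i\in I_l}\omega_i\ge0.8\quad(l=1,2).$$

For the middle bound, condition on $\mathbf Z_1$. Then $\mathbf Z_2\mathbf Z_1^T$ has the law of an $N\times N$ standard Gaussian matrix multiplied by $(\mathbf Z_1\mathbf Z_1^T)^{1/2}$.

On this event, $\|\mathbf Z_2w_O\|^2\le Cq$ for every $O$. The first factor of (13) is therefore at least $0.8-Cc_1^2\ge0.5$. The second factor is at least $N^{-1}\sum_{i\in I_1\setminus O}\omega_i-0.2\ge0.5$. We always have $|\Xi|\le4\|W\|$, and $E\|W\|^2\le C$. Hence $1/8\le E\Xi\le C$, uniformly in $\kappa$.

Integrating from $0$ to $\kappa$ shows that $EF$ equals $\lambda\theta_1^T\theta_2$ times a number in $[1/8,C]$. Since $\theta_1^T\theta_2=v_1^T\Gamma\Sigma\Gamma^Tv_2$, the result follows from (C2) and (9).

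*Case IV.* Let $\widehat f(z)=\phi(z^T\widehat w)$. Expectations involving $\widehat f$ are conditional on the first half. Hoeffding's inequality gives $|F-E\widehat fh_2|\le C\sqrt{\nu/n}$, and (8) gives $|E\widehat fh_2|\le C\rho\|v\|$. This proves the upper bound. It also proves the lower bound when $\nu\ge c'n\rho^2$, for any fixed $c'>0$.

Suppose now that $\nu<c'n\rho^2$. Apply (7) and McDiarmid's inequality on each support of size $k$, and take a union bound. If $c'$ and $c_3$ are small, then with the required probability $|A_1(w)-EA_1(w)|\le c_0^2\rho$ for all $k$-sparse $w$.

Put $\theta=\Gamma^Tu$, which is $k$-sparse. By Lemma 1, $EA_1(w)=c_0E\{\phi(z^Tw)z^T\theta\}+O(c_0^2\rho)$. At $w=\theta/\|\theta\|$, the Paley–Zygmund inequality gives $E\{\phi(z^Tw)z^T\theta\}\ge c\rho$, with $c$ not depending on $c_0$. The definition of $\widehat w$ then yields $E\{\widehat f(z)z^T\theta\}\ge(c-Cc_0)\rho$. For an aligned triple, Lemma 1 gives $E\widehat fh_2\ge(c-Cc_0)\rho\|v\|$. Since $c_0$ is small, the proof is complete. □

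**Proof of Theorem 2** Every $s$-sparse vector is within $c_2r_\ell$ of $\mathcal G_\ell$, so the minimum in (6) is over a nonempty finite set. At level $\ell$, consider the triples $(u,b,t_\ell)$ with $u\in\mathcal N$, $b\in\mathcal G_\ell$ and $\|b-\beta\|\le3r_\ell$. They are admissible and nonrandom. By a volume bound, there are at most $\exp(CV)$ of them.

Let $A\ge2$ be a large constant. Let $\ell_*$ be the first level with $r_\ell<A\sigma\delta_n$. For $\ell<\ell_*$, define

$$j_\ell=\begin{cases}\log\log(3B/\sigma),& r_\ell>\sigma,\\ \lfloor\log_2\{r_\ell/(A\sigma\delta_n)\}\rfloor,& r_\ell\le\sigma,\end{cases}\qquad \nu_\ell=C\{V+\log(1/\alpha)+j_\ell\}.$$

There are at most $C\log(3B/\sigma)$ levels of the first kind. Levels of the second kind have distinct values $j_\ell\ge0$. A union bound therefore shows that, with probability at least $1-\alpha$, Theorem 1 holds with $\nu=\nu_\ell$ for all these triples at all levels $\ell<\ell_*$.

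On this event, we prove by induction that $\|b^\ell-\beta\|\le r_\ell$ for $\ell\le\ell_*$. This is true for $\ell=0$. Suppose that it is true at some $\ell<\ell_*$. Then every candidate in (6) is within $3r_\ell$ of $\beta$, and some candidate is within $c_2r_\ell$ of $\beta$. Apply the upper bound of Theorem 1 to that candidate. If $b^{\ell+1}\ne\beta$, apply the lower bound to $b^{\ell+1}$ with an aligned $u\in\mathcal N$. We obtain

$$\|b^{\ell+1}-\beta\|\le Cc_2r_\ell+C\max(\sigma,r_\ell)\frac{R}{\rho^2}\Big(\sqrt{\frac{\nu_\ell}{n}}+\frac mn\Big).$$

The constant in the first term does not depend on $c_2$, so that term is at most $r_\ell/4$ for small $c_2$. If $r_\ell>\sigma$, the second term is at most $Cc_3r_\ell\le r_\ell/4$ by (C5). If $r_\ell\le\sigma$, it is at most

$$C\sigma\delta_n\sqrt{1+j_\ell}\le CA^{-1}2^{-j_\ell}\sqrt{1+j_\ell}\;r_\ell\le r_\ell/4$$

for large $A$. This completes the induction.

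Since $\delta_n\ge n^{-1/2}$, the recursion does not stop before level $\ell_*$. The later steps move the iterate by at most $\sum_{\ell\ge\ell_*}2r_\ell=4r_{\ell_*}$ in total. Hence $\|\widehat\beta-\beta\|\le5A\sigma\delta_n$, which is part (i).

On the same event, every coordinate of $\widehat\beta-\beta$ is at most $\tau_n$ in absolute value. This gives part (ii), and it gives $\widehat{\mathscr B}=\mathscr B_1$ under the assumption of part (iii). If $s_0\ge1$, the nonrandom submodel with covariates $\mathscr B_1$ satisfies all the conditions with $p=s=s_0$. Applying part (i) to it and taking a union bound proves part (iii). The case $s_0=0$ is immediate. □

**Proof of Theorem 3** By rescaling $Y$, assume $\sigma=1$. Let $\varsigma$ be a small constant, and consider $s$-sparse vectors with $\|\beta\|\le\varsigma^2/8$. Generate

$$X=\Gamma Z+e,\qquad Y=\beta^T\Gamma Z+e_0,\qquad (e^T,e_0)^T\sim N(0,\Omega_\beta),$$

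with the errors independent of $Z$. This is model (1) with $g=0$ and $\varepsilon=e_0-e^T\beta$.

In setting (i), take $\Omega_\beta=\varsigma^2I$. In setting (ii), give $\Gamma$ independent $N(0,2\rho^2/q)$ entries, and take

$$\Omega_\beta=\varsigma^2I-2\rho^2(J_\beta-J_0),\qquad J_\beta=(I_p,\beta)^T(I_p,\beta).$$

Since $\|J_\beta-J_0\|_F^2\le3\|\beta\|^2$, the eigenvalues of $\Omega_\beta$ lie in $[\varsigma^2/2,3\varsigma^2/2]$. So (C4) holds for small $\varsigma$. When $q\ge C_0V$, the restricted isometry property of Gaussian matrices shows that the random $\Gamma$ satisfies (C2) with probability at least $0.99$.

Let $Q_\beta$ be the law of the clean sample, averaged over $\Gamma$ in setting (ii). The law of the covariates and instruments does not depend on $\beta$. Under $Q_0$, the responses are independent $N(0,\varsigma^2)$ variables, independent of the covariates and instruments. We claim that

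$$\mathrm{KL}(Q_\beta,Q_0)\le Cn\|\beta\|^2/\varrho^2. \tag{14}$$

In setting (i), the divergence equals $n\|\Gamma^T\beta\|^2/(2\varsigma^2)$, which gives (14). In setting (ii), condition on the $n\times q$ instrument matrix $\mathbf Z$. The stacked vectors $(X_i^T,Y_i)^T$ are centered Gaussian with covariance

$$2\rho^2q^{-1}\mathbf Z\mathbf Z^T\otimes J_\beta+I_n\otimes\Omega_\beta\succeq(\varsigma^2/2)I .$$

This matrix differs from its value at $\beta=0$ by $2\rho^2(q^{-1}\mathbf Z\mathbf Z^T-I_n)\otimes(J_\beta-J_0)$. For centered Gaussian laws whose covariances are bounded below by $aI$, the divergence is at most the squared Frobenius distance of the covariances divided by $2a^2$. Now $E\|q^{-1}\mathbf Z\mathbf Z^T-I_n\|_F^2=n(n+1)/q$, and (14) follows.

We first obtain the sampling term. Let $a=c\min(1,\varrho\sqrt{V/n})$. When $V$ exceeds an absolute constant, there are $\exp(c'V)$ vectors that are $s$-sparse, have norm at most $a$, and are mutually $c'a$ apart, for an absolute $c'>0$. This follows from the sparse packing in Raskutti et al. (2011) when $s/p$ is small, and from a packing of the ball in $\mathbb R^s$ otherwise. For small $c$, (14) and Fano's inequality give an average testing error of at least $1/2$. When $V$ is bounded, compare $0$ with a one-sparse vector of norm $a$. Then (14) and Pinsker's inequality give an average testing error of at least $0.45$.

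Next, suppose that $m\ge1$. Take a one-sparse $\beta$ of norm $c\min(1,\varrho m/n)$, with $c$ so small that (14) is at most $m^2/(50n)$. We use the inequality of Marton (1986): any law $Q$ on $\mathbb R^n$ can be coupled with a product law $P$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(Q,P)/2}$.

Apply this to the responses, conditionally on the covariates and instruments. By Jensen's inequality, we obtain a coupling of $Q_\beta$ and $Q_0$ that preserves the covariates and instruments and changes at most $m/10$ responses on average. Under $\beta$, the adversary draws the coupled responses and substitutes them whenever at most $m$ changes are needed. Under $0$, the adversary does nothing. By Markov's inequality, the two observed laws are within total variation distance $0.1$. The average testing error is thus at least $0.45$.

An estimator with error below half the separation would solve the corresponding testing problem. Discarding the matrices $\Gamma$ that violate (C2) costs at most $0.01$ in probability. Taking the larger of the two separations proves the theorem. □

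**Proof of Corollary 1** Extend the observations after the first $2N$ to an infinite independent sequence. Within each cell they form an independent sample from the law conditional on that cell, and different cells are independent. The matched pairs are therefore independent and identically distributed.

The actual sample suffices unless some cell contains more of the first $2N$ observations than of the remaining ones. By Chernoff's bound, this has probability at most $2n\exp(-cn^{1-1/(2r)})$.

The difference $z$ is sub-Gaussian, and its covariance is at least $2E\,\mathrm{Cov}(Z|U)$. The differences of $(\varepsilon,e)$ are symmetric and independent of $z$. These facts and (C4) are all that Lemma 1 and Theorem 1 require of the differences, so both apply to the responses with $g$ removed.

Within a pair, $g(U)$ differs by at most $K\sigma n^{-1/2}$. As $t\le c_0/\sigma$, restoring $g$ changes each score in $I_2$ by at most $Cn^{-1/2}$. In Cases I, II and IV, it therefore changes $F$ by at most $Cn^{-1/2}$. Thus Theorem 1 remains valid, and the proof of Theorem 2(i) applies unchanged. □
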